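# Almost sure well-posedness in vector optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which notions of well-posedness hold with probability one for a random vector optimization problem on a compact set. Weak global well-posedness does, provided the law of the objective is quasi-invariant under suitable shifts of small support. For two objectives on a cube, with fractional Brownian noise and a mean that is Hölder of the same index, all seven notions considered here do. For $m$ objectives on an interval, with nondegenerate Brownian noise and a mean with square integrable derivative, we decide each notion for every closed, convex, pointed and solid cone. In this case the weakly efficient frontier has a deterministic Hausdorff dimension $d$, given by a spherical eigenvalue. Global well-posedness in Bednarczuk's sense holds almost surely if $d\le 1$ and fails almost surely if $d>1$. For Dentcheva–Helbig well-posedness at all efficient solutions the threshold is $d=m/2$. With the Pareto order and independent Brownian noises, the pointwise property holds for every $m\ge2$ and the global one only for $m=2$.

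**Keywords:** well-posedness, vector optimization, random perturbations, oriented distance, Brownian cone points.

## 1 Introduction

A scalar problem on a compact set becomes well-posed when Gaussian noise is added to it. Indeed, a continuous Gaussian process with nondegenerate increments has almost surely a single minimizer [11, Lemma 2.6]. In vector optimization there are several notions of well-posedness. Miglierina, Molho and Rocca [16] arranged seven of them into a pointwise and a global hierarchy, and related the pointwise ones to scalarization by the oriented distance. To pass from pointwise to global well-posedness they assume, following Bednarczuk [3], that the efficient frontier is compact. We investigate whether the gap between the two hierarchies is exceptional, or whether it occurs for a problem drawn at random.

Typical behaviour has so far been studied mainly through density and Baire category [19], [23], [24], [25]. In the sense of category the gap is invisible on compact sets (Remark 2.4). Results for almost every weight appear in [12], and random Pareto frontiers are studied from other viewpoints in [20] and [22]. To our knowledge, almost sure well-posedness along the whole frontier has not been determined, even for the Wiener model, which has been used in global optimization since [13].

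In Section 3 we show that weak global well-posedness is almost sure under a mild quasi-invariance assumption. We also show that all seven notions are then almost sure if the local frontiers have zero length. In Section 4 we verify this condition for two objectives with fractional Brownian noise, in any number of variables.

The main result, Theorem 6.1, concerns any number of objectives with Brownian noise on an interval. It gives exact thresholds for every ordering cone, critical cases included. The oriented distance turns out to be a test function that settles the Pareto case. With three or more independent Brownian objectives, the problem is almost surely well-posed at every efficient solution and almost surely not globally well-posed in Bednarczuk's sense.

The probabilistic estimates are collected in Section 5. Weakly efficient points of a Brownian path are two-sided cone points, whose dimension in the plane was found by Evans [7]. The moment method that we use for them is standard (see [17]).

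## 2 Problem setting and notation

Let $S$ be a nonempty compact subset of a normed space, and let $Y=\mathbb R^m$, $m\ge2$, with closed Euclidean unit ball $B$. Let $K\subseteq Y$ be a closed, convex, pointed cone with interior points. We write $y\le_K y'$ if $y'-y\in K$, and $y<_K y'$ if $y'-y\in\operatorname{int}K$. We fix $e$ with $e+B\subseteq K$, so that
$$y\le_K\|y\|e\qquad\text{for all }y\in Y.$$
We also fix a linear functional $\ell$, positive on $K\setminus\{0\}$, with $\ell(e)=1$.

For continuous $f:S\to Y$, problem $(S,f)$ consists in minimizing $f$ over $S$. A point $x$ is *efficient* if $f(x')\le_K f(x)$ implies $f(x')=f(x)$. It is *weakly efficient* if no $x'$ satisfies $f(x')<_K f(x)$. These points form the sets $\mathrm{Eff}(S,f)\subseteq\mathrm{WEff}(S,f)$. Their images $\mathrm{Min}(S,f)$ and $\mathrm{WMin}(S,f)$ consist of the *minimal* and *weakly minimal* values. The set $\mathrm{WEff}(S,f)$ is compact. For each $x$ there is an efficient $x'$ with $f(x')\le_K f(x)$, obtained by minimizing $\ell\circ f$ under this constraint.

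We use the notions of [16] in their sequential form. Below, $\epsilon_n$ is a sequence in $K$ tending to $0$.

**Definition 2.1** *Let $\bar x$ be efficient and $\bar y=f(\bar x)$. Problem $(S,f)$ is*

- *L-well-posed at $\bar y$ [14] if each sequence with $f(x_n)\le_K\bar y+\epsilon_n$ has a cluster point in $f^{-1}(\bar y)$;*
- *B-well-posed at $\bar y$ [3] if this holds for the sequences lying outside $f^{-1}(\bar y)$;*
- *DH-well-posed at $\bar x$ [6] if $\operatorname{diam}\{x:f(x)\le_K\bar y+tk\}\to0$ as $t\downarrow0$, for each $k\in K$;*
- *H-well-posed at $\bar x$ [9] if $f(x_n)\to\bar y$ implies $x_n\to\bar x$.*

A sequence is *B-minimizing* if $f(x_n)\le_K y_n+\epsilon_n$ with $y_n\in\mathrm{Min}(S,f)$.

**Definition 2.2** *Problem $(S,f)$ is*

- *B-well-posed [3] if each B-minimizing sequence outside $\mathrm{Eff}(S,f)$ has an efficient cluster point;*
- *weakly B-well-posed [3] if $\operatorname{dist}(x_n,\mathrm{Eff}(S,f))\to0$ for each B-minimizing sequence;*
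- *M-well-posed [15] if the last conclusion holds whenever $\operatorname{dist}(f(x_n),\mathrm{Min}(S,f))\to0$.*

Each of these global notions implies the next [16]. We call a *tie* a pair of distinct points $s,t\in S$ such that $t$ is weakly efficient and $f(s)\le_K f(t)$.

**Proposition 2.3**

*i) Problem $(S,f)$ is L-well-posed and B-well-posed at every minimal value.*

*ii) DH-well-posedness and H-well-posedness at $\bar x$ are both equivalent to $f^{-1}(f(\bar x))=\{\bar x\}$.*

*iii) The problem is B-well-posed if and only if $\mathrm{Eff}(S,f)$ is closed.*

*iv) If $\mathrm{Eff}(S,f)$ is dense in $\mathrm{WEff}(S,f)$, the problem is weakly B-well-posed.*

*v) If there are no ties, all seven notions hold, the pointwise ones at every efficient solution.*

**Proof.** Statements i) and ii) follow from compactness, since $\{x:f(x)\le_K\bar y\}=f^{-1}(\bar y)$.

A cluster point $x$ of a B-minimizing sequence satisfies $f(x)\le_K f(x')$ for some $x'$ in the closure of $\mathrm{Eff}(S,f)$. Hence $x$ is weakly efficient, and it is efficient if $\mathrm{Eff}(S,f)$ is closed. This gives iv) and half of iii). Conversely, suppose that efficient points $x_n$ converge to a point $x$ that is not efficient. Then $f(x)\le_K f(x_n)+\|f(x)-f(x_n)\|e$, so the constant sequence $x$ violates B-well-posedness.

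Finally, without ties $\mathrm{Eff}(S,f)=\mathrm{WEff}(S,f)$, and each minimal value has one preimage. ■

**Remark 2.4** Functions without ties are residual in $C(S,Y)$ (compare [23], [24]). Indeed, those having a tie with $\|s-t\|\ge1/j$ form a closed set, so it suffices to prove density. Cover $S$ by finitely many open balls, with distinct centres $x_i\in S$, on which $\|f-f(x_i)\|\le\delta$. Choose $y_i$ within $\delta$ of $f(x_i)-3\delta e$, with $y_i-y_j\notin\partial K$ for $i\ne j$. Take continuous $\varphi_i:S\to[0,1]$ with disjoint supports in these balls, equal to $1$ exactly at $x_i$. For the function $f+\sum_i\varphi_i(y_i-f)$ only the $x_i$ can be weakly efficient, and there are no ties.

We denote Lebesgue measure by $|\cdot|$ and Hausdorff measure by $\mathcal H^s$. The latter is the limit, as $\delta\downarrow0$, of the infimum $\mathcal H^s_\delta$ of $\sum(\operatorname{diam}U_i)^s$ over covers by sets of diameter less than $\delta$. The set $\mathrm{WEff}(S,f)$ depends upper semicontinuously on $f$, which makes the events and random variables below measurable. The positive constants $c,C$ may change from line to line.

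## 3 Well-posedness under general random perturbations

**Definition 3.1** *A random element $f$ of $C(S,Y)$ is* flexible *if there is a countable family $\Phi$ of continuous functions $\varphi:S\to[0,1]$, each with maximum $1$, such that:*

*a) the laws of $f+\lambda\varphi e$ and $f$ are equivalent for all $\lambda\in\mathbb R$ and $\varphi\in\Phi$;*

*b) for all $x\in S$ and $\delta>0$, some $\varphi\in\Phi$ equals $1$ at $x$ and vanishes outside the ball of radius $\delta$ about $x$.*

We put $J_\varphi=\{\varphi=1\}$.

**Theorem 3.2** *If $f$ is flexible, then almost surely $\mathrm{Eff}(S,f)$ is dense in $\mathrm{WEff}(S,f)$. Hence $(S,f)$ is almost surely weakly B-well-posed and M-well-posed.*

**Proof.** Fix $\varphi\in\Phi$. Let $\mathcal C$ be the closed set of functions having a weakly efficient point in $J_\varphi$.

Take $u\in\mathcal C$, with such a point $x$, and let $v=u-\lambda\varphi e$ with $\lambda>0$. Choose $x'$ efficient for $v$ with $v(x')\le_K v(x)$. Then $u(x')\le_K u(x)-\lambda(1-\varphi(x'))e$, which forces $\varphi(x')=1$. Thus $v$ has an efficient point in $J_\varphi$, and in particular $v\in\mathcal C$.

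It follows that the Borel set
$$\mathcal N_\varphi=\{u\in\mathcal C:\ u+\varphi e/k\notin\mathcal C\text{ for all }k=1,2,\dots\}$$
meets each line parallel to $\varphi e$ at most once. By Fubini's theorem $\int P(f+\lambda\varphi e\in\mathcal N_\varphi)\,d\lambda=0$, and so $P(f\in\mathcal N_\varphi)=0$ by a). Every function in $\mathcal C\setminus\mathcal N_\varphi$ has an efficient point in $J_\varphi$. Property b) now gives density, and Proposition 2.3 applies. ■

**Remark 3.3** Take any family $\{\varphi_j\}$ satisfying b), and independent standard normal variables $\xi_j$. For every continuous $g$ and every $\delta>0$, the function $g+\delta\sum_j2^{-j}\xi_j\varphi_je$ is flexible. So weak B-well-posedness is prevalent in $C(S,Y)$ in the sense of [10].

To study ties we use a scalarization. For a nonempty compact set $A\subseteq Y$ put
$$\psi_A(y)=\max\{s\in\mathbb R:\ y-se\in A+K\}.$$
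This function is $1$-Lipschitz, and $\psi_A(y+se)=\psi_A(y)+s$. Moreover, $\psi_A(y)=0$ exactly when some $a\in A$ satisfies $a\le_K y$ and none satisfies $a<_K y$.

**Lemma 3.4** *Let $f$ be flexible, and let $\varphi\in\Phi$ vanish on two closed sets $I,I'\subseteq S$, possibly equal. Put $T=\mathrm{WMin}(I,f)\cap\mathrm{WMin}(I',f)$. If $\mathcal H^1(T)=0$ almost surely, then almost surely $\psi_{f(J_\varphi)}$ has no zero on $T$.*

**Proof.** Replacing $f$ by $f+\lambda\varphi e$ leaves $T$ unchanged and subtracts $\lambda$ from $\psi_{f(J_\varphi)}$. A zero therefore occurs only for $\lambda$ in the null set $\psi_{f(J_\varphi)}(T)$. We conclude by Fubini's theorem and a). ■

**Proposition 3.5** *Let $f$ be flexible. Let $\mathcal I$ be a countable family of closed subsets of $S$ such that each point lies in members of arbitrarily small diameter. If $\mathcal H^1(\mathrm{WMin}(I,f))=0$ almost surely for each $I\in\mathcal I$, then almost surely there are no ties.*

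**Proof.** Given a tie $s,t$, choose $I\in\mathcal I$ containing $t$ but not $s$. Choose $\varphi\in\Phi$ vanishing on $I$, with $\varphi(s)=1$. Then $f(t)\in\mathrm{WMin}(I,f)$ and $\psi_{f(J_\varphi)}(f(t))=0$. By Lemma 3.4 this has probability zero for each of the countably many pairs $I,\varphi$. ■

## 4 Well-posedness of problems with two objectives

Let $S=[0,1]^n$ and $0<\gamma<1$. Let $Z$ have independent components, each a fractional Brownian field of index $\gamma$. Thus $Z_i$ is a continuous centred Gaussian field with $Z_i(0)=0$ and $E(Z_i(x)-Z_i(x'))^2=\|x-x'\|^{2\gamma}$. We consider
$$f=g+\Lambda Z,\tag{1}$$
where $g$ is deterministic and continuous and $\Lambda$ is an invertible matrix.

We recall the Cameron–Martin formula for this field (see [4], and [18] for the spectral representation). To each $h\in C_c^\infty(\mathbb R^n,Y)$ there corresponds, linearly, a centred variable $\zeta(h)$. These variables are jointly Gaussian with $Z$, and
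$$E\,\zeta(h)\zeta(h')=c\int\langle\Lambda^{-1}\hat h(\xi),\Lambda^{-1}\hat h'(\xi)\rangle\|\xi\|^{n+2\gamma}d\xi,\tag{2}$$
$$P(f+h-h(0)\in\mathcal A)=E\big[\exp\big(\zeta(h)-\tfrac12E\zeta(h)^2\big);\ f\in\mathcal A\big]\tag{3}$$
for Borel sets $\mathcal A$. By (3), adding an independent standard Gaussian constant vector makes $f$ flexible, with smooth bumps as $\Phi$. Such a constant affects none of the conclusions of Section 3. They therefore hold for (1), for every $m$.

In the rest of this section $m=2$. After a linear change of coordinates, $K=\mathbb R^2_+$. Fix a closed dyadic cube $I\subseteq S$. The letter $Q$ denotes its closed dyadic subcubes, $r_Q$ is the side of $Q$, and $\operatorname{osc}_Q$ is the oscillation on $Q$ in the maximum norm.

Choose smooth functions $\varphi_1,\varphi_2$ with values in $[0,1]$, maximum $1$, and disjoint supports in $(0,1)^n$. Transport them to $Q$ by translation and dilation, and put
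$$h_Q=r_Q^\gamma\big[\varphi_{1,Q}\,(1,3)+\varphi_{2,Q}\,(3,1)\big].$$
For $M>0$ let $\mathcal A_Q$ be the set of $u\in C(I,Y)$ such that $Q$ meets $\mathrm{WEff}(I,u)$ and $\operatorname{osc}_Qu\le Mr_Q^\gamma$. Subtracting $7Mh_Q$ from such a function opens a gap in its frontier. The next lemma counts these gaps.

**Lemma 4.1** *There is $C=C(M,\gamma)$ such that, for every $v\in C(I,Y)$,*
$$\sum_{Q:\ v+7Mh_Q\in\mathcal A_Q}r_Q^\gamma\le C\operatorname{osc}_Iv.$$

**Proof.** Call a *gap* a bounded component of $\mathbb R\setminus v_1(\mathrm{WEff}(I,v))$. Suppose $u=v+7Mh_Q\in\mathcal A_Q$. Place the origin of $Y$ at a weakly minimal value of $u$ taken in $Q$, and use $Mr_Q^\gamma$ as the unit of length. Then $|u_1|,|u_2|\le1$ on $Q$, and
$$v=u-\varphi_{1,Q}\,(7,21)-\varphi_{2,Q}\,(21,7).$$
Let $U_i$ be the support of $\varphi_{i,Q}$. Every point where both coordinates of $v$ are negative lies in $U_1\cup U_2$. There are points $x_1,x_2$ with $v(x_1)\le_K(-6,-20)$ and $v(x_2)\le_K(-20,-6)$.

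Let $x$ be weakly efficient for $v$, with $-20<v_1(x)<0$. Comparison with $x_2$ gives $v_2(x)\le-6$, so $x\in U_1\cup U_2$. If $x\in U_1$, then $v_1(x)\ge-8$. If $x\in U_2$, then $7\varphi_{2,Q}(x)\ge5$, and so $v_1(x)\le-14$. Hence $v_1(\mathrm{WEff}(I,v))$ misses $(-14,-8)$.

A minimal value below $v(x_2)$ has first coordinate in $[-22,-20]$. A minimal value below $v(x_1)$ is taken in $U_1$ and has first coordinate in $[-8,-6]$. So $(-14,-8)$ lies in a gap of length between $6$ and $16$. The weakly efficient points at which $v_1$ equals the right end of this gap all lie in the interior of $Q$.

In the original units, we have assigned to $Q$ a gap of length between $6Mr_Q^\gamma$ and $16Mr_Q^\gamma$. A given gap arises in boundedly many generations, and from at most one cube in each. The total length of the gaps is at most $\operatorname{osc}_Iv$. ■

Call $Q$ *regular* if $\operatorname{osc}_Qf\le Mr_Q^\gamma$ and $|\zeta(h_Q)|\le M$.

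**Lemma 4.2** *Let $g$ be $\gamma$-Hölder. If $M$ is large enough, then almost surely every point of $I$ lies in infinitely many regular cubes.*

**Proof.** Put $X_Q=r_Q^{-\gamma}\operatorname{osc}_Q(\Lambda Z)+|\zeta(h_Q)|$. By scaling, $EX_Q$ is a finite constant. Consider a chain $I\supset Q_1\supset\dots\supset Q_N$ of successive generations, with sides $r_k$. The sum $\sum_kX_{Q_k}$ is the supremum of the Gaussian variables $\sum_k(\eta_k\pm\zeta(h_{Q_k}))$. Here $\eta_k$ is $r_k^{-\gamma}$ times an increment of a component of $\Lambda Z$ within $Q_k$.

Let $j\le k$, $a,b\in Q_j$ and $a',b'\in Q_k$. Twice the covariance of $Z_1(a)-Z_1(b)$ and $Z_1(a')-Z_1(b')$ is
$$\|a-b'\|^{2\gamma}-\|a-a'\|^{2\gamma}+\|b-a'\|^{2\gamma}-\|b-b'\|^{2\gamma}.$$
Its modulus is at most $Cr_j^{2\gamma}(r_k/r_j)^{\min(1,2\gamma)}$. Hence $|E\eta_j\eta_k|\le C(r_k/r_j)^{\min(\gamma,1-\gamma)}$.

Using $\|\hat h_{Q_k}\|\le Cr_k^{n+\gamma}$ in (2), and rescaling $\xi$ by $r_j$, we also get $|E\zeta(h_{Q_j})\zeta(h_{Q_k})|\le C(r_k/r_j)^{n+\gamma}$. So all the Gaussian sums above have variance at most $CN$.

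The Borell–TIS inequality [1, Theorem 2.1.1] gives
$$P\Big(\sum_kX_{Q_k}>(C+a)N\Big)\le \exp\big(-a^2N/(2C)\big).$$
There are $2^{nN}$ chains. For large $a$, the Borel–Cantelli lemma shows that almost surely $\sum_kX_{Q_k}\le(C+a)N$ for all large $N$ and all chains. At least half of the cubes in such a chain satisfy $X_Q\le2(C+a)$. Since $\operatorname{osc}_Qg\le Cr_Q^\gamma$, the lemma follows. ■

**Theorem 4.3** *Let $m=2$, and let $f$ be given by (1) on $[0,1]^n$, with $g$ $\gamma$-Hölder. For every cone $K$ as in Section 2, almost surely there are no ties. Hence all seven notions of well-posedness hold almost surely.*

**Proof.** Fix $I$, and take $M$ as in Lemma 4.2. Since $h_Q(0)=0$ and $E\zeta(h_Q)^2$ does not depend on $Q$, formula (3) gives
$$P(f+7Mh_Q\in\mathcal A_Q)\ge c\,P\big(Q\text{ is regular and meets }\mathrm{WEff}(I,f)\big).$$
Multiply by $r_Q^\gamma$, sum over $Q$, and apply Lemma 4.1 to $v=f$. We find that the sum of $\operatorname{diam}f(Q)$ over the regular cubes meeting $\mathrm{WEff}(I,f)$ has finite expectation.

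By Lemma 4.2, these sets $f(Q)$ cover each point of $\mathrm{WMin}(I,f)$ infinitely often. Thus $\mathcal H^1(\mathrm{WMin}(I,f))=0$ almost surely, and Proposition 3.5 applies. ■

Noise that is small in $C^1$ does not have this effect.

**Example 4.4** Let $g(x)=(x,\cos(3\pi x)-x)$ on $[0,1]$, with $K=\mathbb R^2_+$. There is $x^*\in(2/3,1)$ with $g_2(x^*)=\min_{[0,2/3]}g_2$. The points of $(x^*,1]$ are efficient, while $x^*$ is not. This persists under small $C^1$ perturbations, so none of the perturbed problems is B-well-posed.

## 5 The efficient frontier of a Brownian problem

Now $m\ge2$ is arbitrary, $S=[0,1]$, and $W$ is a standard Brownian motion in $Y$ starting at $0$.

Let $D$ be the part of the unit sphere outside $-K$. It is a connected Lipschitz domain. Let $\lambda_1$ be the first Dirichlet eigenvalue of the spherical Laplacian on $D$. Define $\alpha=\alpha(K)>0$ and $d$ by
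$$\alpha(\alpha+m-2)=\lambda_1,\qquad d=2-2\alpha.\tag{4}$$
Since $D$ contains a closed hemisphere, $\alpha<1$. If $m=2$ and $K$ has angle $\theta$, then $\alpha=\pi/(2\pi-\theta)>1/2$.

We use the following result of Bañuelos and Smits [2], which extends one of DeBlassie [5]. For $x\notin-K$, the probability that $x+W$ avoids $-K$ up to time $t$, multiplied by $t^{\alpha/2}$, has a finite positive limit as $t\to\infty$. Put
$$q(\varepsilon)=P\big(W(s)+\varepsilon e\notin-\operatorname{int}K\text{ for all }s\in[0,1]\big).$$
This nondecreasing function lies between the probabilities of avoiding $-K$ up to time $1$ from $\varepsilon e$ and from $2\varepsilon e$. By scaling,
$$q(\varepsilon)\le C\varepsilon^\alpha\quad(\varepsilon>0),\qquad q(\varepsilon)\ge c\varepsilon^\alpha\quad(0<\varepsilon\le1).\tag{5}$$
In particular, almost surely neither $0$ nor $1$ is weakly efficient for $W$.

For a continuous path $\omega$ on $[0,1]$ with $\omega(0)=0$, let
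$$F(\omega)=\mathrm{WMin}(S,\omega),\qquad G(\omega)=\{(t,\omega(t)):t\in\mathrm{WEff}(S,\omega)\}.$$
We give $\mathbb R\times Y$ the metric $\max(|t-t'|^{1/2},\|y-y'\|)$ and put $\Theta(\omega)=\mathcal H^d(G(\omega))$. Clearly $\mathcal H^d(F(\omega))\le\Theta(\omega)$.

**Remark 5.1** (Joining pieces of paths). If $A\subseteq Y$ is compact, then $A+\operatorname{int}K$ is open. It is connected, because any two of its points are joined by segments to a common upper bound. A Brownian bridge with both ends in this set therefore stays in it with positive probability. Adding the range of such a bridge to $A$ does not change the weakly minimal points.

### 5.1 A zero-one law

A *copy* of $\omega$ with ratio $r$ is a path $t\mapsto z+r\omega((t-a)/r^2)$ on $[a,a+r^2]$. We say that $\omega'$ *contains* $\omega$ if it agrees on some interval with a copy of $\omega$, and no value of $\omega'$ outside this interval is $\le_K$ a weakly minimal value of the copy. A Borel set $\mathcal A$ of paths is *hereditary* if every path containing a member of $\mathcal A$ belongs to $\mathcal A$. Each of the following conditions defines a hereditary set:

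- some weakly efficient point is not efficient;
- some weakly minimal value is taken twice;
- $\dim F(\omega)\ge\beta$, for a given $\beta$;
- $\Theta(\omega)>0$.

We call $\omega$ *raised* if $y\le_K\omega(0)-e$ and $y\le_K\omega(1)-e$ for all $y\in F(\omega)$.

**Proposition 5.2** *Let $\mathcal A$ be hereditary, with $P(W\in\mathcal A)>0$. Then*

*i) with positive probability $W$ is a raised member of $\mathcal A$;*

*ii) $P(W\in\mathcal A)=1$.*

**Proof.** i) With positive probability the middle third of $W$ is a copy of a member of $\mathcal A$ whose end points are not weakly efficient. Condition on its increments. For some $\delta>0$, each of $W(1/3)-2\delta e$ and $W(2/3)-2\delta e$ is $\ge_K$ a value taken in the middle third.

Read the two outer thirds away from the middle. For any $R$, with positive probability their increments stay within $\delta$ of the path $s\mapsto Rse$. Every outer value is then $>_K$ a middle value, so $W$ contains the middle piece. For large $R$ the path $W$ is also raised.

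ii) Choose $L$ and a Borel set $\mathcal G\subseteq\mathcal A$ of raised paths, with $|\ell\circ\omega|\le L$ and with Wiener measure $p>0$. Extend $W$ to $[0,\infty)$, and let $V$ be an independent Brownian motion on $[0,1]$.

For $0<r<1$ and $k=0,1,\dots$, let $\sigma_k$ be the first time at which $\ell(W)=-kr/2$. Define $W^k$ on $[0,1]$ by following $W$ until $\sigma_k$, then a copy of $V$ with ratio $r$, and then the remaining increments of $W$. By the strong Markov property, each $W^k$ is a Brownian motion.

Let $\kappa$ be the largest $k$ with $\sigma_k\le1-r^2$, and suppose $V\in\mathcal G$. Before the inserted piece, $\ell(W^\kappa)$ is at least its value at the start of the piece. After the piece, it exceeds its value at the end of the piece minus $r/2$. On the weakly minimal values of the piece, $\ell$ is at least $r$ below both of these end values, since $V$ is raised. Hence $W^\kappa$ contains $V$, and $W^\kappa\in\mathcal A$. Moreover,
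$$\min\ell(W^\kappa)\in R_\kappa,\qquad\text{where }R_k=[-kr/2-(L+1)r,\,-kr/2].$$

A real number belongs to at most $2L+3$ of the intervals $R_k$. So, for every bounded continuous $\Psi\ge0$ on path space,
$$E[\Psi(W^\kappa);V\in\mathcal G]\le\sum_kE\big[\Psi(W^k);W^k\in\mathcal A,\ \min\ell(W^k)\in R_k\big]\le(2L+3)E[\Psi(W);W\in\mathcal A].$$
As $r\to0$, $W^\kappa\to W$ uniformly on $[0,1]$, and the left side tends to $pE\Psi(W)$. Thus Wiener measure is dominated by a multiple of its restriction to $\mathcal A$. ■

### 5.2 Upper estimates

**Lemma 5.3** *We have $E\,\Theta(W)<\infty$, and $E|F(W)+rB|\le Cr^{m-d}$ for $0<r\le1$.*

**Proof.** It suffices to consider $r=N^{-1/2}$. Divide $[0,1]$ into $N$ equal intervals $J=[a,b]$, and put $o_J=\operatorname{diam}W(J)$.

If $t\in J$ is weakly efficient, then $W(b)-o_Je\le_K W(t)$. Hence no $s>b$ satisfies $W(s)<_K W(b)-o_Je$. The same holds before $a$, with $W(a)$ in place of $W(b)$. Given the increments on $J$, the probability that $J$ meets $\mathrm{WEff}(S,W)$ is therefore at most
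$$q\big(o_J/\sqrt a\big)\,q\big(o_J/\sqrt{1-b}\big)\le Co_J^{2\alpha}(a(1-b))^{-\alpha/2}.$$
For the first and last interval we use the bound $1$ instead. Summing over $J$, we obtain for each $k>0$
$$E\sum_{J\cap\mathrm{WEff}(S,W)\ne\emptyset}(r+o_J)^k\le C_kNr^{k+2\alpha}=C_kr^{k-d}.$$
The first assertion follows with $k=d$ and Fatou's lemma. The second follows with $k=m$. ■

The next result handles the critical cases. Its proof compares Hausdorff measure with covers by single sets, an idea familiar from statistically self-similar sets [8].

**Proposition 5.4** *If $m\ge3$, then $\Theta(W)=0$ almost surely.*

**Proof.** We first show that almost every raised path satisfies
$$\Theta(\omega)\le(\operatorname{diam}G(\omega))^d.\tag{6}$$
Fix $L$. If $\omega$ is raised and $\operatorname{diam}G(\omega)<L$, let $\chi(\omega)$ be the positive part of $\Theta(\omega)-(\operatorname{diam}G(\omega))^d$. Otherwise let $\chi(\omega)=0$.

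Divide $[0,1]$ into $N=r^{-2}$ equal intervals $[a_i,b_i]$. On each of them $W$ is a copy, with ratio $r$, of a standard Brownian path $\omega_i$. Let $O_i$ be the event that no $s<a_i$ has $W(s)<_K W(a_i)-re$ and no $s>b_i$ has $W(s)<_K W(b_i)-re$. This event is independent of $\omega_i$, and $P(O_i)\ge q(r)^2\ge cr^{2\alpha}$.

If $O_i$ occurs and $\chi(\omega_i)>0$, then the copy $G_i$ of $G(\omega_i)$ lies in $G(W)$. These sets $G_i$ are disjoint, since the end points of a raised path are not weakly efficient. Covering each of them by a single set gives
$$\mathcal H^d_{Lr}(G(W))\le\Theta(W)-r^d\sum_i1_{O_i}\chi(\omega_i).$$
Take expectations and use $Nr^{d+2\alpha}=1$. Letting $r\to0$, we get $E\Theta(W)\le E\Theta(W)-cE\chi(W)$. By Lemma 5.3, $\chi(W)=0$ almost surely. As $L$ is arbitrary, (6) follows.

Now suppose that $P(\Theta(W)>0)>0$. By Proposition 5.2 there are $L$ and a set $\mathcal G$ of raised paths, of positive measure, on which $\|\omega\|_\infty\le L$ and $\Theta\ge1/L$.

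The space $\ker\ell$ has dimension at least two and meets $K$ only at $0$. So for each $N$ there are $z_1,\dots,z_N\in B\cap\ker\ell$ with
$$\operatorname{dist}(z_i-z_j,K)\ge c_1N^{-1/2}\qquad(i\ne j).$$
Put $r=c_2N^{-1/2}$, where $c_2<1$ and $2(L+1)c_2<\min(c_1,1)$. Choose $N$ disjoint closed intervals of length $r^2$ in $(0,1)$.

With positive probability, $W(1)\in\operatorname{int}K$ and, for each $i$, the path on the $i$-th interval is a copy of a member of $\mathcal G$ starting within $r$ of $z_i-3e$. Values of different copies are then incomparable. The union $A$ of their ranges lies in $-3e+2B$, so all its points are $\le_K-e$. The points $W(0)$, $W(1)$ and the ends of the copies belong to $A+\operatorname{int}K$. By Remark 5.1, with positive conditional probability the rest of the path stays in this set.

On this event $W$ is raised, and $G(W)$ is the union of the $N$ corresponding copies. Hence $\operatorname{diam}G(W)\le4$, while $\Theta(W)\ge Nr^d/L=cN^\alpha$. For large $N$ this contradicts (6). ■

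### 5.3 Lower estimates

**Proposition 5.5**

*i) Almost surely $\dim F(W)=d$.*

*ii) If $\alpha<1/2$, there is $c_0>0$ such that $E|\psi(F(W))|\ge c_0$ for every $1$-Lipschitz $\psi:Y\to\mathbb R$ satisfying $\psi(y+se)=\psi(y)+s$.*

*iii) If $\alpha<1-m/4$ and $W'$ is an independent standard Brownian motion, then $E|F(W)-F(W')|>0$.*

**Proof.** For $0<\varepsilon\le1$ let
$$T_\varepsilon=\{t\in[1/3,2/3]:\ W(s)-W(t)+\varepsilon e\notin-\operatorname{int}K\text{ for all }s\in[0,1]\}.$$
As $\varepsilon\downarrow0$, these compact sets decrease to a subset of $\mathrm{WEff}(S,W)$. Let $\mu_\varepsilon$ be $\varepsilon^{-2\alpha}$ times Lebesgue measure on $T_\varepsilon$. Since $P(t\in T_\varepsilon)\ge q(\varepsilon)^2$ for $t\in[1/3,2/3]$, its expected mass is at least $c$.

Let $t<t'$ in $[1/3,2/3]$, and put $u=t'-t$. Keep the condition for $t\in T_\varepsilon$ only on $[0,t+u/3]$, and that for $t'$ only on $[t'-u/3,1]$. This defines an event $V\supseteq\{t,t'\in T_\varepsilon\}$. By (5) and the independence of increments,
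$$P(V)\le C\varepsilon^{4\alpha}u^{-\alpha}.\tag{7}$$
The increment $\xi$ of $W$ over $[t+u/3,t'-u/3]$ is Gaussian with covariance $(u/3)\mathrm{Id}$. It is independent of $(1_V,W(t),W(t')-\xi)$. In each estimate below we integrate first in $\xi$ and then use (7).

i) Let $0<\beta<d$. Since $E\|y+\xi\|^{-\beta}\le Cu^{-\beta/2}$ for all $y$,
$$E\iint\|W(t)-W(t')\|^{-\beta}d\mu_\varepsilon\,d\mu_\varepsilon\le C\int_0^1u^{-\alpha-\beta/2}du<\infty.$$
By the Cauchy–Schwarz inequality, the expected Riesz $\beta$-capacity of $W(T_\varepsilon)$ is at least $c$. Capacity is continuous along decreasing compact sets and is bounded by the $\beta$-th power of the diameter. So with positive probability $F(W)$ has positive capacity, and hence dimension at least $\beta$. By Proposition 5.2 the dimension bound holds almost surely. Lemma 5.3 gives the upper bound $d$.

ii) Put $\rho_\varepsilon(a)=\varepsilon^{-1}\mu_\varepsilon\{t:|\psi(W(t))-a|\le\varepsilon\}$. Then $E\int\rho_\varepsilon\ge c$. Integrating over the component of $\xi$ along $e$, we see that $\psi(y+\xi)$ has density at most $Cu^{-1/2}$. Hence
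$$E\int\rho_\varepsilon^2\le\frac2\varepsilon E\iint1_{\{|\psi(W(t))-\psi(W(t'))|\le2\varepsilon\}}d\mu_\varepsilon\,d\mu_\varepsilon\le C\int_0^1u^{-\alpha-1/2}du<\infty.$$
The Cauchy–Schwarz inequality gives $E|\{\rho_\varepsilon>0\}|\ge c_0$, with $c_0$ independent of $\varepsilon$ and $\psi$. The set $\{\rho_\varepsilon>0\}$ lies in $\psi(W(T_\varepsilon))+[-\varepsilon,\varepsilon]$. These compact sets decrease to a subset of $\psi(F(W))$, and dominated convergence finishes the proof.

iii) Let $\mu'_\varepsilon$ correspond to $W'$, and put
$$\rho_\varepsilon(z)=\varepsilon^{-m}(\mu_\varepsilon\otimes\mu'_\varepsilon)\{(t,t'):\|W(t)-W'(t')-z\|\le\varepsilon\}.$$
Again $E\int\rho_\varepsilon\ge c$. The second moment involves two times at distance $u$ for $W$, and two at distance $u'$ for $W'$. The sum or difference of the two middle increments has density at most $C(u+u')^{-m/2}$. Therefore
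$$E\int\rho_\varepsilon^2\le C\int_0^1\!\!\int_0^1(uu')^{-\alpha}(u+u')^{-m/2}du\,du'.$$
This is finite because $2\alpha+m/2<2$. We conclude as in ii). ■

## 6 Well-posedness of Brownian problems

We can now prove the main result.

**Theorem 6.1** *Let $m\ge2$ and $S=[0,1]$. Let $f=g+\Lambda W$, where $g$ is deterministic and absolutely continuous with $g'\in L^2$, and $\Lambda$ is invertible. Put $\alpha=\alpha(\Lambda^{-1}K)$, as in (4). With probability one the following statements hold.*

*i) $\mathrm{WMin}(S,f)$ is the closure of $\mathrm{Min}(S,f)$ and has Hausdorff dimension $d=2-2\alpha$. The problem is weakly B-well-posed and M-well-posed. It is L-well-posed and B-well-posed at every minimal value.*

*ii) The problem is B-well-posed if and only if $\alpha\ge1/2$, that is, $d\le1$.*

*iii) The problem is DH-well-posed, or equivalently H-well-posed, at every efficient solution if and only if $\alpha\ge1-m/4$, that is, $d\le m/2$.*

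**Proof.** Applying $\Lambda^{-1}$ to $f$ and $K$, we may assume $\Lambda=\mathrm{Id}$. By the Cameron–Martin theorem, the law of $f-g(0)$ is then equivalent to that of $W$. So we may take $f=W$. This is the case $n=1$, $\gamma=1/2$ of (1), and the results of Section 3 apply.

Statement i) follows from Theorem 3.2 and Propositions 2.3 and 5.5. For an interval $I$ we write $F_I=\mathrm{WMin}(I,W)$.

*Step 1: the case $\alpha\ge1/2$.* If $d<1$, then $\mathcal H^1(F_I)=0$ almost surely by Lemma 5.3. If $d=1$, then $m\ge3$, and the same conclusion follows from Proposition 5.4. By Proposition 3.5 there are almost surely no ties, so all seven notions hold. This includes every cone in the plane.

*Step 2: the case $m\ge3$, $d\le m/2$.* Let $I=[a,b]$ and $I'=[a',b']$ with $b<a'$. The sets $F=F_I-W(b)$ and $F'=F_{I'}-W(a')$ and the vector $z=W(a')-W(b)$ are independent. The vector $z$ has a bounded density, and $F_I$ meets $F_{I'}$ only if $z\in F-F'$.

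Condition on $F$. By Proposition 5.4 it can be covered by balls of radii $r_i\le1$ with $\sum r_i^d$ arbitrarily small. By Lemma 5.3, the conditional expectation of $|F-F'|$ is at most
$$C\sum r_i^{m-d}\le C\sum r_i^d.$$
Thus $|F-F'|=0$, and $F_I\cap F_{I'}=\emptyset$ almost surely. Letting $I,I'$ run over disjoint dyadic intervals, we see that no weakly minimal value is taken twice. By Proposition 2.3, Steps 1 and 2 prove sufficiency in ii) and iii).

*Step 3: a construction.* Consider Brownian motion on $[0,3]$, which is legitimate by scaling. Write $W$ for its first unit piece, $z$ for its position at time $2$, and $z+W'$ for its last unit piece. The law of $(W,W',z)$ is equivalent to the product of two Wiener measures and Lebesgue measure.

Put $A=W([0,1])\cup(z+W'([0,1]))$. The middle piece is a bridge whose ends lie almost surely in $A+\operatorname{int}K$. By Remark 5.1, with positive conditional probability the weakly minimal values of the whole path are those of $A$.

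*Step 4: the case $\alpha<1/2$.* Let $c_0$ be as in Proposition 5.5, and choose $R$ with $E[2\|W\|_\infty;\|W\|_\infty>R]<c_0$. Fix a path $W'$ with $\|W'\|_\infty\le R$, and a vector $w\perp e$ with $\|w\|>2R$. Put $\psi=\psi_{w+W'([0,1])}$. Since $|\psi(F(W))|\le2\|W\|_\infty$, Proposition 5.5 shows that with positive probability
$$\|W\|_\infty\le R\quad\text{and}\quad|\psi(F(W))|>0.$$

On this event take $y\in F(W)$ and $z=w+\psi(y)e$. Then $\psi_{z+W'([0,1])}(y)=0$. So $y$ is weakly minimal in $A$, and some value of the last piece is $\le_K y$. This value differs from $y$, because $\|z\|>2R$ makes the two ranges disjoint.

By Fubini's theorem, the triples $(W,W',z)$ obtained in this way form a set of positive measure. By Step 3, with positive probability some weakly efficient point is not efficient. Proposition 5.2 makes this almost sure. Since the efficient points are dense among the weakly efficient ones, $\mathrm{Eff}(S,f)$ is not closed. By Proposition 2.3 the problem is not B-well-posed, and ii) is proved.

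*Step 5: the case $\alpha<1-m/4$.* Here necessarily $m=3$. If $z\in F(W)-F(W')$, the two pieces in Step 3 share a value that is weakly minimal in $A$. By Proposition 5.5, Step 3 and Proposition 5.2, almost surely some weakly minimal value is taken twice. It remains to show that every such value is minimal.

Let $I,I'$ be disjoint dyadic intervals and $T=F_I\cap F_{I'}$. With the notation of Step 2, integration in $z$ and Lemma 5.3 give
$$E|T+rB|\le C\,E|F+rB|\;E|F'+rB|\le Cr^{6-2d}.$$
The set $T$ can be covered by at most $Cr^{-3}|T+rB|$ balls of radius $2r$. Since $r^{4-2d}\to0$, Fatou's lemma gives $\mathcal H^1(T)=0$ almost surely.

Suppose that $y=W(t)=W(t')$, with $t\ne t'$, is weakly minimal but not minimal. Then $W(s)\le_K y$ for some $s\notin\{t,t'\}$. Choose disjoint dyadic intervals $I\ni t$ and $I'\ni t'$ avoiding $s$. Choose $\varphi\in\Phi$ vanishing on them, with $\varphi(s)=1$. Then $y\in T$ and $\psi_{W(J_\varphi)}(y)=0$, which has probability zero by Lemma 3.4. Proposition 2.3 now completes the proof of iii). ■

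The almost sure behaviour is therefore the following.

| | DH-well-posed at every efficient solution | B-well-posed | weakly B-well-posed |
|---|---|---|---|
| $d\le1$ | yes | yes | yes |
| $1<d\le m/2$ | yes | no | yes |
| $d>m/2$ | no | no | yes |

To locate the Pareto cone in this table, we use the oriented distance
$$\Delta_{-K}(y)=\operatorname{dist}(y,-K)-\operatorname{dist}(y,Y\setminus(-K))$$
as a test function. Let $\sigma$ be normalized surface measure on the unit sphere.

**Lemma 6.2** *If $K$ is self-dual, then $\lambda_1<1-2\sigma(K)$.*

**Proof.** Let $v$ be the restriction to the sphere of $\max(\Delta_{-K},0)=\operatorname{dist}(\cdot,-K)$. It is Lipschitz and vanishes outside $D$. Outside $-K$ the distance is positively homogeneous and has a unit gradient. So the spherical gradient satisfies $\|\nabla v\|^2=1-v^2$ on $D$.

Moreau's decomposition gives $v(y)^2+v(-y)^2=1$, so $\int v^2d\sigma=1/2$. Hence
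$$\lambda_1\le\frac{\int_D\|\nabla v\|^2d\sigma}{\int_Dv^2d\sigma}=\frac{1-\sigma(K)-1/2}{1/2}=1-2\sigma(K).$$
Equality would make $v$ an eigenfunction with positive eigenvalue. This is impossible, because $v=1$ on the open subset $D\cap\operatorname{int}K$ of $D$. ■

**Corollary 6.3** *In Theorem 6.1 let $K=\mathbb R^m_+$, and let $\Lambda$ be diagonal with positive entries. For every $m\ge2$, almost surely the problem is DH-well-posed at every efficient solution. It is almost surely B-well-posed if $m=2$, and almost surely not B-well-posed if $m\ge3$.*

**Proof.** Here $\Lambda^{-1}K=K$. For $m=2$ we have $\alpha=2/3$. By (4), $\alpha<1/2$ is equivalent to $\lambda_1<(2m-3)/4$. Lemma 6.2 gives $\lambda_1<1-2^{1-m}$. This bound equals $3/4$ for $m=3$, and is less than $(2m-3)/4$ for $m\ge4$.

It remains to prove that $\alpha\ge1/4$, that is, $\lambda_1\ge5/16$, when $m=3$. Let $\vartheta$ be the angle with $(1,1,1)$. The domain $D$ lies in the cap $D'=\{\cos\vartheta>-\sqrt{2/3}\}$. The function
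$$w=\log\frac{1+\cos\vartheta}{1-\sqrt{2/3}}$$
vanishes on $\partial D'$, is less than $12/5$, and has spherical Laplacian $-1$. Let $u>0$ be the first eigenfunction of $D'$, with eigenvalue $\lambda_1'\le\lambda_1$. Green's formula gives $\int u=\lambda_1'\int uw$. Hence $\lambda_1\ge\lambda_1'>5/12>5/16$. ■

**Remark 6.4** In the setting of Corollary 6.3, almost surely all the scalar problems
$$\min\Delta_{-K}(f(x)-\bar y),\quad x\in S,\qquad\bar y\in\mathrm{Min}(S,f),$$
are Tykhonov well-posed, by the scalarization of DH-well-posedness in [16]. Yet for $m\ge3$ the frontier is almost surely not compact, however small the noise is. Thus the hypothesis used in [3] and [16] to pass from pointwise to global well-posedness holds on a residual set (Remark 2.4) that has probability zero.

**Remark 6.5** All three rows of the table occur in $\mathbb R^3$. For a circular cone of half-angle $\theta$, the exponent $\alpha$ is the least positive $\nu$ at which the Legendre function $P_\nu(-\cos\theta)$ vanishes. It increases from $0$ to $1$ as $\theta$ goes from $0$ to $\pi/2$. The threshold $\alpha=1/2$ is Taylor's angle [21], numerically about $49.3^\circ$.

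They also occur for the Pareto cone, when the three noises have unit variance and common correlation $\varrho\in(-1/2,1)$. Take $\Lambda$ to be the positive square root of the covariance matrix. Then $\Lambda^{-1}$ multiplies the tangent of the angle with $(1,1,1)$ by $\sqrt{(1+2\varrho)/(1-\varrho)}$. Comparison with circular cones places the problem in the first row for $\varrho$ near $1$, and in the third for $\varrho$ near $-1/2$. For $\varrho=0$ it is in the second row.

For $m\ge3$, the thresholds above are proved only for Brownian noise in one variable. For the other fields of Section 4, Theorem 3.2 and Proposition 3.5 still apply, but we do not know the exact thresholds.
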